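# A Pairing Proof of the General Lower Bound on the Number of Examples Needed for Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Ehrenfeucht, Haussler, Kearns and Valiant that distribution-free learning of a concept class $C$ takes at least $\frac{\mathrm{VCdim}(C)-1}{32\epsilon}$ examples when $\epsilon\le\frac18$ and $\delta\le\frac1{100}$. We pair off the possible targets to obtain one deterministic inequality, and then take its expectation. The argument needs no Chernoff bound, conditional distribution, entropy, or estimate of the expected error. It gives the stronger bound $(1-2\delta)\frac{\mathrm{VCdim}(C)-1}{8\epsilon}$ for all $\epsilon\le\frac14$ and $\delta<\frac12$. The same inequality also gives the $\Omega(\frac1\epsilon\ln\frac1\delta)$ bound.

## 1 Introduction

In the learning model of [V84], an algorithm sees random points labeled by an unknown member of a concept class $C$. Whatever the distribution of the points, it must find a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. The main theorem of [EHKV89] says that this takes $\Omega(\frac{\mathrm{VCdim}(C)}{\epsilon})$ examples. Together with the $\Omega(\frac1\epsilon\ln\frac1\delta)$ bound of [BEHW89], it is tight to within a constant factor [H16].

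Most proofs of this theorem first show that the *expected* error on a random target is large, and then convert this into a statement about the probability of failure. The original proof is of this kind and also uses a Chernoff bound. Its outline is followed in textbooks (see e.g. [AB99], [MRT18]), and its construction remains in use [CLZ26]. Other proofs measure the information that the sample carries about the target ([AG98], [GH01], [AW18]). The proof closest to ours is that of Devroye and Lugosi ([DL95], see also [DGL96, Chapter 14]). They use the fact that, given the sample, the number of mistakes on unseen points has a symmetric binomial distribution, and they go on to estimate binomial tails.

In this paper we derive the theorem from a single inequality, which holds for every outcome of the draws and coin tosses. It says that the algorithm either has drawn many low-probability points or fails on at least half of the targets. Linearity of expectation does the rest.

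The ingredients are old. The hard distribution is that of [EHKV89] with a different constant. Pairing concepts that agree on the sample is a familiar way to prove the weaker $\Omega(\mathrm{VCdim}(C))$ bound (see e.g. [N91], [SB14, Chapter 5]), and our pairing is the symmetry behind the binomial distribution in [DL95]. Our contribution is to combine them in inequality (1) below, after which nothing remains to be estimated.

Section 2 fixes notation. Section 3 contains the proof and compares it with the shortest earlier one we know. Section 4 draws some consequences, and Section 5 poses a question.

## 2 Definitions and Notation

A *concept class* $C$ is a family of subsets of a domain $X$. A set $W\subseteq X$ is *shattered* by $C$ if each subset of $W$ equals $c\cap W$ for some $c\in C$. The supremum of the sizes of the finite shattered sets is $\mathrm{VCdim}(C)$. We write $\Delta$ for symmetric difference.

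Let $P$ be a distribution on $X$ and let $c\in C$ be the *target*. A *sample* of size $m$ consists of $m$ independent *draws* from $P$, each labeled according to whether it lies in $c$. A learning algorithm $A$ with *sample size* $m=m_A(\epsilon,\delta)$ maps such a sample and a string of independent coin tosses to a *hypothesis* $h\subseteq X$. The hypothesis need not belong to $C$, and the running time is unrestricted.

The *error* of $h$ is $P(h\Delta c)$, and $A$ *fails* if the error is greater than $\epsilon$. We call $A$ an *$(\epsilon,\delta)$-learning algorithm for $C$* if it fails with probability at most $\delta$ for every $P$ and every $c\in C$. This is the model of [EHKV89].

## 3 The Lower Bound

**Theorem 1** *Let $0<\epsilon\le\frac14$, $0<\delta<\frac12$ and $\mathrm{VCdim}(C)\ge2$. Every $(\epsilon,\delta)$-learning algorithm $A$ for $C$ satisfies*

$$m_A(\epsilon,\delta)\ \ge\ (1-2\delta)\,\frac{\mathrm{VCdim}(C)-1}{8\epsilon}.$$

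*In particular, $m_A(\epsilon,\delta)\ge\frac{\mathrm{VCdim}(C)-1}{32\epsilon}$ whenever $\delta\le\frac38$.*

**Proof:** Let $W=\{x_0,\ldots,x_d\}$ be any shattered set with $d\ge1$, and call $x_1,\ldots,x_d$ *rare*. Let $P$ give probability $4\epsilon/d$ to each rare point and $1-4\epsilon$ to $x_0$. Samples and errors depend on a concept only through its intersection with $W$, so we may take the subsets of $W$ as our targets.

Fix the $m$ draws and the coin tosses. Let $N$ be the number of draws that are rare, and let $F$ be the fraction of targets on which $A$ fails. We claim that

$$F+\frac Nd\ \ge\ \frac12. \tag{1}$$

This is clear if $N\ge d/2$. Otherwise the set $U$ of rare points not drawn has more than $d/2$ elements, so $P(U)>2\epsilon$. Pair each target $c$ with $c\Delta U$. The two produce the same sample, and hence the same hypothesis. At each point of $U$ this hypothesis is wrong for one of them, so its two errors add up to more than $2\epsilon$. Thus $A$ fails on at least one target of every pair, and $F\ge\frac12$.

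Now take expectations in (1) over the draws and coin tosses. On each target $A$ fails with probability at most $\delta$, so $\mathbf E(F)\le\delta$. Each draw is rare with probability $4\epsilon$, so $\mathbf E(N)=4\epsilon m$. Hence $\delta+4\epsilon m/d\ge\frac12$, that is, $m\ge(1-2\delta)\frac{d}{8\epsilon}$. $\square$

The last sentence of Theorem 1 contains Theorem 1 of [EHKV89], which assumes $\epsilon\le\frac18$ and $\delta\le\frac1{100}$.

The condition $\delta<\frac12$ is needed for any general bound that grows with $\frac1\epsilon$. Indeed, let $C$ consist of all subsets of a two-point domain. An algorithm that draws one example and labels the other point by a coin toss is exactly right with probability $\frac12$.

For comparison, the shortest earlier route we know has four steps.

- (a) Choose the target at random, and show that, given the sample, each unseen rare point is misclassified with probability $\frac12$.
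- (b) Estimate the probability that a rare point is unseen, and deduce a lower bound on the expected error.
- (c) Discount mistakes on $x_0$, so that the error never exceeds a constant multiple of $\epsilon$.
- (d) Apply the reverse Markov inequality to this bounded variable.

Steps (a) and (b) are the standard argument for expected error (see [DGL96, Chapter 14]). Steps (c) and (d) come from [EHKV89], where conditioning and a Chernoff bound take the place of (b). They are needed because a large expected error does not by itself make failure likely.

In our proof the pairing replaces (a), and the identity $\mathbf E(N)=4\epsilon m$ replaces (b). Since $F$ counts failures from the start, there is no expected error to cap or convert. The only trace of a tail estimate is the trivial case $N\ge d/2$ of (1), which plays the part of Markov's inequality.

The dependence on $\delta$ is obtained in [EHKV89] by quoting a separate theorem of [BEHW89]. It too can be read off from (1). Call $C$ *non-trivial* if it contains two concepts that are neither equal nor complementary.

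**Corollary 2** *Let $C$ be non-trivial, $0<\epsilon\le\frac18$ and $0<\delta\le\frac14$. Every $(\epsilon,\delta)$-learning algorithm $A$ for $C$ satisfies*

$$m_A(\epsilon,\delta)\ \ge\ \max\left(\frac1{8\epsilon}\ln\frac1{2\delta},\ \frac{\mathrm{VCdim}(C)}{32\epsilon}\right)=\Omega\left(\frac1\epsilon\ln\frac1\delta+\frac{\mathrm{VCdim}(C)}\epsilon\right).$$

**Proof:** If $\mathrm{VCdim}(C)\ge2$, then it is finite by Theorem 1, and we use the proof above with $d=\mathrm{VCdim}(C)-1$. Otherwise take two concepts that agree at some point $x_0$ and differ at some point $x_1$. The same proof applies with $d=1$ and only these two targets, since they form a pair when $U=\{x_1\}$.

In both cases $d\ge\mathrm{VCdim}(C)/2$, so $m\ge(1-2\delta)\frac d{8\epsilon}\ge\frac{\mathrm{VCdim}(C)}{32\epsilon}$. Moreover, (1) gives $F\ge\frac12$ whenever $N=0$. Since $1-t\ge e^{-2t}$ for $0\le t\le\frac12$,

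$$\delta\ \ge\ \mathbf E(F)\ \ge\ \tfrac12(1-4\epsilon)^m\ \ge\ \tfrac12e^{-8\epsilon m}.$$

Taking logarithms gives the other bound. $\square$

## 4 Applications

Throughout this section $\epsilon$, $\delta$ and $C$ are as in Theorem 1.

**Particular Classes:** For $\delta\le\frac1{100}$, the bound of Theorem 1 exceeds $\frac{\mathrm{VCdim}(C)-1}{9\epsilon}$. The dimension is at least $n$ for monomials on $n$ variables, at least $\binom nk$ for $k$DNF formulae, and $n+1$ for half-spaces in $n$ dimensions (see [EHKV89, Section 4]). These classes therefore need at least $\frac{n-1}{9\epsilon}$, $\frac1{9\epsilon}\left(\binom nk-1\right)$ and $\frac n{9\epsilon}$ examples, respectively.

**Dependent Examples:** The proof of Theorem 1 does not use the independence of the draws. It applies unchanged whenever each draw has distribution $P$ and the joint distribution of the draws and coin tosses does not depend on the target.

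**Variable Sample Size:** Suppose that $A$ reads independent examples one at a time and decides for itself when to halt. A lower bound of order $\frac{\mathrm{VCdim}(C)}{\epsilon}$ on the worst-case expected number of examples is given in [SG95]. Pairing proves it with the constant of Theorem 1.

Take $P$ and the targets as before, and let $M_c$ be the number of examples read on target $c$. We may assume that every $\mathbf E(M_c)$ is finite, so that almost surely $A$ halts on all targets. Fix infinite sequences of draws and coin tosses for which it does. On target $c$, let $N_c$ be the number of rare draws read and $U_c$ the set of rare points not read.

The runs on $c$ and on $c\Delta U_c$ are identical. Hence the targets with $N_c<d/2$ split into pairs, and as before each pair contains a failure. Let $N$ be the average of $N_c$ over all targets, and let $\alpha$ be the fraction of targets with $N_c\ge d/2$. Then $F\ge\frac{1-\alpha}2$ and $\frac Nd\ge\frac\alpha2$, so (1) still holds.

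The decision to read the $t$th example is independent of the $t$th draw, so

$$\mathbf E(N_c)=\sum_{t\ge1}4\epsilon\,\mathbf{Pr}(M_c\ge t)=4\epsilon\,\mathbf E(M_c).$$

Taking expectations in (1) now shows that $\mathbf E(M_c)\ge(1-2\delta)\frac d{8\epsilon}$ for some target $c$.

## 5 Open Problems

By [H16], only the constants in Corollary 2 can be improved. For expected error $\epsilon$, the lower bound reported in [EHKV89] has the constant $\frac1{2e}$, whereas the constant in Theorem 1 tends to $\frac18$ as $\delta\to0$. Does an inequality as simple as (1) give the constant $\frac1{2e}$ for $(\epsilon,\delta)$-learning with small $\delta$?
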